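# On the Regularizing Effect of Iterative Retraining: Faster Rates, then Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly fitted to mixtures of real data and samples from earlier models. The theory of this loop has mostly bounded the damage it causes. We show that the loop can also improve the *rate* of maximum likelihood, without fresh data, curation or an explicit penalty. We study a Gaussian model with a monotone mean, retrained on $n$ fixed real samples and $m=\lambda n$ of its own, and determine the risk of every iterate up to constants. For a smooth, strictly decreasing truth, retraining lowers the error from $n^{-1/3}$ to the minimax rate $n^{-2/5}$, reached when almost all the training data is synthetic. The loop stays consistent if and only if $m=o(n^3)$. At the critical scale we identify the penalty that it implicitly minimizes.

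| Synthetic-to-real ratio | Long-run $L^1$ risk | Outcome |
|---|---|---|
| $\lambda=0$ | $n^{-1/3}$ | maximum likelihood |
| $1\ll\lambda\ll n^{4/5}$ | $n^{-1/3}\lambda^{-1/12}$ | more synthetic data helps |
| $\lambda\asymp n^{4/5}$ | $n^{-2/5}$ | minimax rate |
| $n^{4/5}\ll\lambda\ll n^2$ | $n^{-2/3}\lambda^{1/3}$ | oversmoothed but consistent |
| $\lambda\gtrsim n^2$ | $n^{-1/2}\lambda^{1/4}$ | collapse |

*Table 1: The regimes of iterative retraining (Theorem 1).*

## 1 Introduction

The outputs of generative models now end up in the datasets used to train their successors. Training on such outputs alone degrades a model (Shumailov et al., 2023; Alemohammad et al., 2024). Bertrand et al. (2024) proved that keeping enough of the original data makes iterated maximum likelihood locally stable.

They also remark that the synthetic term in the likelihood can be read as a regularizer of strength $\lambda$. In their population analysis this regularizer leaves the solution unchanged, since the best model is a fixed point for every $\lambda$. In their finite-sample bound it only accumulates error. This suggests a question:

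> *Does self-generated data really regularize the model? If so, with which penalty, and can the retrained model beat the one fitted to real data alone?*

**Our Contributions.** We answer this for Gaussians with a monotone mean, a classical high-dimensional model in which maximum likelihood needs no tuning.

- We give matching upper and lower bounds on the risk for all $m\ge n$ and all numbers of rounds, with no logarithmic gap (Theorem 1). Retraining can gain a polynomial factor.
- We show that $n$ real samples can anchor exactly $o(n^3)$ synthetic ones (Theorem 2), although the population update is a global contraction for every $\lambda$.
- We prove that at the scale $m\asymp n^3$ the loop solves a least squares problem with penalty $-\int|\theta'|^{2/3}$ (Theorem 3).

## 2 Iterative Retraining of a Shape-Constrained Model

**Notation and convention.** Parameters are nonincreasing integrable functions on $(0,1)$. The truth $\theta^\star$ is bounded, and $\theta_t$ is the $t$-th iterate. Their primitives vanishing at $0$ are $F^\star$ and $F_t$. The risk is $\mathcal E_t=\mathbb E\|\theta_t-\theta^\star\|_{L^1}$. We write $\mathcal C$ for the least concave majorant on $[0,1]$. Throughout, $m\ge n$ and

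$$\lambda=\frac mn,\qquad \rho=\frac m{n+m},\qquad \sigma=\frac{\sqrt m}{n+m}.$$

Positive constants $c,C$, and those implicit in $\asymp$, never depend on $n$, $m$ or $t$.

### 2.1 Preliminaries

We use the procedure of Bertrand et al. (2024) unchanged.

> **Algorithm 1.** Fit $\theta_0$ to $n$ real samples by maximum likelihood. For $t=1,2,\dots$, draw $m$ samples from $p_{\theta_{t-1}}$, and fit $\theta_t$ to these together with the same $n$ real samples.

A sample from $p_\theta$ is the curve $x\mapsto\int_0^x\theta$ plus a standard Brownian motion. Suppose it is observed on a grid of mesh $1/d$. Its difference quotients then have law $\mathcal N(\mu,d\,\mathbf I_d)$, where $\mu_1\ge\dots\ge\mu_d$ are the cell averages of $\theta$.

Maximum likelihood in this model is isotonic regression: average the curves, apply $\mathcal C$, and differentiate (Barlow et al., 1972). We work with the same formula at full resolution and return to finite $d$ in Proposition 2. Algorithm 1 becomes

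$$Y=F^\star+n^{-1/2}W,\qquad F_0=\mathcal CY,\qquad F_t=\mathcal C\big((1-\rho)Y+\rho F_{t-1}+\sigma B_t\big),\tag{1}$$

where $W,B_1,B_2,\dots$ are independent Brownian motions.

### 2.2 Warm-up without Noise or without Constraint

**Proposition 1.** *(i) Without sampling noise, the update is $\theta\mapsto(1-\rho)\theta^\star+\rho\theta$. (ii) Without the constraint, $F_t=F^\star+Z_t$, where*

$$Z_t=n^{-1/2}W+\sigma\sum_{k=1}^t\rho^{k-1}B_{t-k+1}$$

*is a Brownian motion whose variance parameter increases with $t$ and lies in $[\frac1n,\frac3{2n}]$.*

*Proof.* A mixture of concave functions is concave, which gives (i). For (ii), remove $\mathcal C$ from (1) and use $\sigma^2/(1-\rho^2)=\rho/(n(1+\rho))$. ∎

So neither ingredient alone produces improvement or collapse. Both effects come from projecting fresh noise onto the constraint many times.

## 3 Regularization by Iterative Retraining

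### 3.1 The Risk of Every Iterate

**Assumption 1.** $\theta^\star$ is $C^2$ on $[0,1]$, with $0<\alpha\le-(\theta^\star)'\le L$ and $|(\theta^\star)''|\le L$.

Define

$$T=\min(t,\lfloor\lambda\rfloor),\qquad h=\max\big(n^{-1/3},\ \sqrt T\,m^{-1/3}\big).$$

**Theorem 1 (Retraining Smooths at Bandwidth $h$).** *Under Assumption 1, for all $m\ge n\ge1$ and $t\ge0$,*

$$\mathcal E_t\asymp\frac1{\sqrt{nh}}+\min\big(h^2,h^{3/2}\big),$$

*with constants depending only on $\alpha$ and $L$.*

The proof is in Appendices A to C. For $h\le1$, this is the risk of a second-order kernel estimator, although Algorithm 1 contains no kernel.

For $t\ge\lambda$ we have $h\asymp\lambda^{1/6}n^{-1/3}$, which gives Table 1. Retraining improves the order of the risk exactly when $1\ll\lambda\ll n$. At $\lambda\asymp n^{4/5}$, every iterate with $t\ge\lambda$ has risk of order $n^{-2/5}$. This is the minimax rate under Assumption 1 with $\alpha<L$ (Nemirovski, 2000). Any larger $\lambda$ reaches the same rate if the loop is stopped at $t\asymp m^{2/3}n^{-2/5}$.

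The mechanism is as follows. Each fit averages its input over the blocks on which it is constant. The synthetic noise redraws these blocks, of length about $m^{-1/3}$, at every round. The influence of a real observation therefore diffuses for about $T$ rounds and spreads over a distance $\sqrt T\,m^{-1/3}$.

### 3.2 The Critical Amount of Synthetic Data

The next result needs no smoothness.

**Theorem 2 (Collapse Threshold).** *Let $\theta^\star$ be bounded and nonincreasing, and let $n\to\infty$ with $m=m_n\ge n$. Then $\sup_t\mathcal E_t\to0$ if and only if $m/n^3\to0$.*

Both theorems also hold for ordinary Gaussians in high dimension.

**Proposition 2 (Finite Dimension).** *Let $\mathcal E^{(d)}_t$ be the risk of Algorithm 1 at resolution $d\ge3$, with the fit viewed as a step function. If $d\ge m\log d$, then $\mathcal E_t^{(d)}\asymp\mathcal E_t$, with constants depending only on the total variation of $\theta^\star$.*

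Both proofs are in Appendix D.

### 3.3 The Implicit Regularizer

**Theorem 3 (Limit of the Loop).** *There is a universal constant $\gamma>0$ with the following property. Let $\theta^\star$ be Lipschitz and nonincreasing. Suppose that $n\to\infty$, $m^{1/3}/n\to\kappa\in(0,\infty)$ and $t/\lambda\to\infty$. Then $\mathbb E\|\theta_t-U'\|_{L^1}\to0$, where $U\in C[0,1]\cap C^2(0,1)$ is the unique solution with $U''<0$ of*

$$U-F^\star=\gamma\kappa\,(-U'')^{-1/3}\ \text{ on }(0,1),\qquad U=F^\star\ \text{ on }\{0,1\}.\tag{2}$$

*The limit $\theta=U'$ minimizes*

$$\int\Big[\tfrac12(\theta-\theta^\star)^2-\tfrac32\gamma\kappa\,|\theta'|^{2/3}\Big]$$

*against all smooth, compactly supported perturbations that preserve monotonicity, the integral being taken over their support.*

The proof is in Appendix E. Since $u\mapsto u^{2/3}$ is concave, the penalty prefers an even slope to a staircase with the same total drop. It also rewards a larger total drop, which drives the collapse. For example, if $\theta^\star=0$, the loop invents the signal with primitive $U(x)=\sqrt2\,(\gamma\kappa)^{3/4}\sqrt{x(1-x)}$.

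## 4 Related Work

**Generative Models trained on Synthetic Data.** Ferbach et al. (2024) extend the local stability theorem of Bertrand et al. (2024) to every $\lambda$ for sufficiently accurate models. Hardt (2026) studies population recursions for language models. Seddik et al. (2024) give finite-sample bounds on finite alphabets, and Fu et al. (2024) give upper bounds for diffusion models and kernel estimators. For accumulating data, Barzilai and Shamir (2025) prove consistency in regular parametric models and construct irregular models that collapse.

Jangjoo et al. (2025) use a diffusion approximation to argue that, in a fixed exponential family, one real sample can prevent collapse as $m\to\infty$. Theorem 2 concerns growing dimension, where a polynomial threshold appears.

Known improvements rely on an extra ingredient. Examples are curation (Ferbach et al., 2024), fresh real data (Bakshi and Chakraborty, 2026), and an explicit penalty amplified by self-distillation (Mobahi et al., 2020). We know of no earlier result in which Algorithm 1 improves the rate of maximum likelihood.

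**Isotonic Regression.** The rate $n^{-1/3}$ at $t=0$ is classical (Brunk, 1970; Durot, 2002). Dai et al. (2020) bound the bias of a single fit. Explicit kernel smoothing attains $n^{-2/5}$ (Mammen, 1991), and averaging over sample splits also beats $n^{-1/3}$ (Banerjee et al., 2019). Our contribution is that the retraining loop reaches the known optimal rate by itself. One round of resampling from a monotone fit was studied as a bootstrap by Sen et al. (2010).

**Techniques.** Representing concave majorants by martingales goes back to Aumann and Maschler (1995). Lemma A.1(iii) is a total positivity argument in the style of Karlin (1968). Appendix E follows the viscosity method of Barles and Souganidis (1991). Calder and Smart (2020) obtained a related continuum limit for convex hull peeling.

## 5 Conclusion and Open Questions

In the monotone Gaussian model, self-generated data is a true regularizer, with long-run strength $m^{1/3}/n$. A moderate strength gives the minimax rate, and a strength that does not vanish destroys consistency.

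The gain depends on the truth. For constant $\theta^\star$, Lemmas A.2 and C.1 give $\mathcal E_t\asymp h^{3/2}$, so the order of the risk only grows with retraining. Our results are theoretical and use the additivity of Gaussian noise. We leave open whether the same exponents hold for monotone densities, and whether neural generative models show a similar effect.

## A A Martingale Representation of the Loop

We use the following Gaussian facts (Bogachev, 1998, Ch. 5). Let $\Phi$ be a function of finitely many Brownian motions on a compact interval, Lipschitz in the supremum norm.

- $\Phi$ has a Cameron–Martin gradient almost surely, and $\operatorname{Var}\Phi\le\mathbb E\|\nabla\Phi\|_2^2$.
- If $\|\nabla\Phi\|_2\le\ell$, then $\Phi-\mathbb E\Phi$ is sub-Gaussian with variance proxy $\ell^2$.

Wherever a maximum of affine functions is differentiable, its gradient is that of any maximizer.

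A *plan from $x$* is a martingale $(X_k)$ with $X_0=x$ that takes finitely many values. Plans live on an auxiliary space with expectation $\mathbf E$, and may be chosen with knowledge of all the noise. The gradient of $B\mapsto\mathbf EB(X_k)-B(x)$ is $y\mapsto\mathbf P(X_k>y)-1_{y<x}$. Hence

$$\|\nabla(\mathbf EB(X_k)-B(x))\|_2^2\le\mathbf E|X_k-x|.\tag{3}$$

Fix $t$ and put $\beta_k=B_{t-k+1}$. Let $\tau$ be an auxiliary time, independent of the plan, with law $p_k=(1-\rho)\rho^{k-1}$ for $1\le k\le t$ and $p_{t+1}=\rho^t$. Note that $\sigma^2\rho^{2(k-1)}\le p_k/n$ for $k\le t$.

Write (1) as $F_j=\mathcal CG_j$. The *blocks* of round $j$ are the components of $\{F_j>G_j\}$, together with the remaining points as singletons. Let $A_j$ average a function over each block, and put $Q_k=A_{t-k+1}\cdots A_t$.

At step $k$, the *canonical plan* jumps to the endpoints of its current block of round $t-k+1$, preserving its mean. For this plan, put $D_k(x)=\mathbf E|X_k-x|$. This is nondecreasing in $k$.

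**Lemma A.1.**

*i) For $s\le t$, with maxima over plans from $x$ in $[0,1]$, both attained by the canonical plan,*

$$F_t(x)=\max_X\mathbf E\Big[\sum_{k\le s}\big(p_kY+\sigma\rho^{k-1}\beta_k\big)(X_k)+\rho^sF_{t-s}(X_s)\Big]=\max_X\mathbf E\Big[Y(X_\tau)+\sigma\sum_{k\le t}\rho^{k-1}\beta_k(X_k)\Big].$$

*ii) For $I=[x,x+\delta]\subset[0,1]$,*

$$\operatorname{Var}\big(F_t(x+\delta)-F_t(x)\big)\le\frac2n\sum_kp_k\,\mathbb E\|Q_k1_I\|_2^2\le\frac{2\delta}n.$$

*iii) For the same $I$, $\ \|Q_k1_I\|_2^2\le2\delta^2/\max(\delta,D_k(x))$.*

*Proof.* i) $\mathcal CG(x)$ is the maximum of $\mathbf EG(X_1)$ over one-step plans, and it is attained at the endpoints of the block of $x$. Iterate this identity.

ii) Interpolating a function linearly across the blocks of round $j$ applies $A_j$ to its derivative. Each $A_j$ is an orthogonal projection. So for absolutely continuous $\varphi$, the canonical plan satisfies

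$$\mathbf E\varphi(X_k)=\varphi(0)+\langle Q_k1_{[0,x)},\varphi'\rangle.\tag{4}$$

The increment therefore has gradient $n^{-1/2}\sum_kp_kQ_k1_I$ in $W$, and $\sigma\rho^{k-1}Q_k1_I$ in $\beta_k$. Apply the variance bound and Jensen's inequality.

iii) For nonnegative functions, write $f\preceq g$ if $f(y')g(y)\le f(y)g(y')$ whenever $y<y'$. Block averaging preserves this relation. Indeed, within a block the two sides become equal, and for two different blocks one averages the inequality over both.

Since $1_{[0,x)}\preceq1_I\preceq1_{[x,1]}$, the images of these functions under $Q_k$ satisfy $u_-\preceq u\preceq u_+$. They take values in $[0,1]$, and $\int u=\delta$. Also $u_-+u_+=1$ and $\int u_-=x$. By (4),

$$\int_0^xu_+=\int_x^1u_-=\mathbf E(X_k-x)_+=D_k(x)/2.$$

For $y\le x$, integrate $u(y)u_-(y')\le u(y')$ over $y'>x$. For $y>x$, integrate $u(y)u_+(y')\le u(y')$ over $y'<x$. Both cases give $u(y)D_k(x)\le2\delta$. Conclude with $\|u\|_2^2\le\delta\sup u$. ∎

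For $I=[x-r,x+r]$, define

$$\Delta_IF=\Delta_rF(x)=F(x)-\tfrac12\big(F(x-r)+F(x+r)\big).$$

Let $\operatorname{osc}_I$ denote the oscillation over the three points $x,x\pm r$. If $F$ is concave, every plan from $x$ in $I$ satisfies $0\le F(x)-\mathbf EF(X_k)\le\Delta_rF(x)$.

**Lemma A.2.** *For continuous concave $F$ and $G$,*

$$\int_I|F'-G'|\le8\Delta_IG+5\operatorname{osc}_I(F-G).$$

*Over a partition of $[0,1]$ into $K$ equal cells, $\sum_I\Delta_IG\to0$ as $K\to\infty$. This sum is at most $1/K$ times the total variation of $G'$.*

*Proof.* The function $F$ minus its chord is concave and vanishes at the ends of $I$. Its maximum is at most $2\Delta_IF$, so its total variation is at most $4\Delta_IF$. The same holds for $G$. The difference of the chords contributes at most $\operatorname{osc}_I(F-G)$, and $\Delta_IF\le\Delta_IG+\operatorname{osc}_I(F-G)$. The last two claims follow from $2\Delta_IG\le\int_I|G'-\operatorname{avg}_IG'|$. ∎

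## B How Much Noise a Plan Can Collect

Let $\beta_1,\dots,\beta_s$ be independent two-sided Brownian motions. Fix weights $w_k\in[w,1]$, where $w\ge1/e$. For plans from $x$ on $\mathbb R$, define

$$R(X)=\sum_{k\le s}w_k\,\mathbf E[\beta_k(X_k)-\beta_k(x)],\qquad v(X)=\mathbf E(X_s-x)^2,$$

$$\Psi(x,a)=\sup_X[R(X)-a\,v(X)],\qquad\Gamma(x,r)=\sup_{X\text{ in }[x-r,x+r]}R(X).$$

Both suprema are nonnegative. We will apply them with $w_k=\rho^{k-1}$ and $s\le\lambda$, which is allowed because $\rho\ge e^{-1/\lambda}$.

**Stopping a plan.** By Skorokhod embedding, a plan is a bounded continuous martingale observed at integer times. Let $\zeta$ be its hitting time of $\{x\pm r\}$, and put $X'_k=X_{k\wedge\zeta}$. Let $q_\pm$ be the probability of $\{\zeta\le s,\ X_\zeta=x\pm r\}$. Conditioned on this event, $X^\pm_k=X_{k\vee\zeta}$ is a plan from $x\pm r$. Optional stopping gives

$$\begin{gathered}R(X)=R(X')+\sum_\pm q_\pm R(X^\pm),\qquad v(X)=v(X')+\sum_\pm q_\pm v(X^\pm),\\ q_++q_-\le\min\big(v(X')/r^2,\ \mathbf E|X_s-x|/r\big).\end{gathered}\tag{5}$$

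**Lemma B.1.** *Let $\phi_s$ be $\mathbb E\Psi(0,1)$ for unit weights.*

*i) $\phi_s/s$ converges to $\phi_\star:=\sup_s\phi_s/s$, and $0<\phi_\star<\infty$.*

*ii) $w^{4/3}a^{-1/3}\phi_s\le\mathbb E\Psi(x,a)\le a^{-1/3}\phi_s$, and $\operatorname{Var}\Psi(x,a)\le Ca^{-2/3}s^{3/2}$.*

*iii) $\mathbb E\Gamma(x,r)\asymp s^{3/4}\sqrt r$, and $\operatorname{Var}\Gamma(x,r)\le sr$.*

*iv) There is a random variable $\Xi(x,r)$, with mean at most $Cs^{3/4}\sqrt r$ and variance at most $Csr$, such that $R(X)\le\Xi(x,r)$ for every plan with $\mathbf E|X_s-x|\le r$.*

*Proof.* If all weights equal $w$, Brownian scaling gives $\mathbb E\Psi(x,a)=w^{4/3}a^{-1/3}\phi_s$. The expectation is convex and even in each weight, hence nondecreasing in it. This gives the bounds on the mean in (ii).

i) Clearly $\phi_1>0$. Also $\phi_s<\infty$, because $\Psi(0,1)\le\sum_k\sup_y[\beta_k(y)-y^2/s]$.

Consider a horizon $s+s'$ and condition on $X_s$. The value is

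$$\sup_X\big[R(X)-v(X)+\mathbf EH(X_s)\big],\qquad H(y)=\sum_{k>s}\beta_k(y)+\Psi'(y,1).\tag{6}$$

Here $X$ has $s$ steps and $\Psi'$ uses the last $s'$ motions. The process $H$ is independent of the first $s$ motions, and $\mathbb EH(y)=\phi_{s'}$ for every $y$. Jensen's inequality gives $\phi_{s+s'}\ge\phi_s+\phi_{s'}$. By Fekete's lemma, it remains to bound $\phi_s/s$ along powers of two.

Take $s'=s$. Then $H(y)-y^2$ is the supremum of $\mathbf E[\sum_{k>s}\beta_k(X_k)-X_{2s}^2]$ over plans started from $y$ at time $s$. It is concave and finite, hence continuous.

If plans are restricted to $[-N,N]$, this supremum is an iterated concave majorant. As in (4), the gradient in each motion of its increment over $[y,y']$ is a product of orthogonal projections applied to $1_{[y,y']}$. The centered increment is thus sub-Gaussian with proxy $s|y-y'|$. As $N\to\infty$, monotone convergence and Fatou's lemma transfer this bound to $H(y')-H(y)$, which has mean zero.

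Dudley's chaining bound now gives $\mathbb EM(u)^2\le Csu$ for $M(u)=\sup_{|y|\le u}|H(y)-H(0)|$. Using $z-b\le z^2/b$ on dyadic shells,

$$\sup_y\,[H(y)-H(0)-\eta y^2]\le M(u)+\sum_{j\ge0}\frac{M(2^{j+1}u)^2}{\eta\,4^ju^2}.$$

For $u=s^{1/3}\eta^{-2/3}$, the right side has mean at most $Cs^{2/3}\eta^{-1/3}$. Spending a fraction $\eta$ of the penalty in (6) on this term yields

$$\phi_{2s}\le(1-\eta)^{-1/3}\phi_s+\phi_s+Cs^{2/3}\eta^{-1/3}.$$

With $\eta=s^{-1/4}/2$, we obtain

$$\frac{\phi_{2s}}{2s}\le(1+s^{-1/4})\frac{\phi_s}s+Cs^{-1/4}.$$

Since $s^{-1/4}$ is summable along powers of two, $\phi_s/s$ is bounded there.

ii) On a bounded interval an optimal plan exists. It satisfies $0\le R-av\le\Psi(x,a/2)-av/2$, so $\mathbb Ev\le Ca^{-4/3}s$. By (3), the variance is at most $s\,\mathbb E\sqrt v$. Let the interval grow and apply Fatou's lemma.

iii) The variance bound follows from (3). For the upper bound on the mean, use $\Gamma(x,r)\le\Psi(x,a)+ar^2$ with $a=(s/r^2)^{3/4}$.

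For the lower bound, put $\ell=r/\lceil\sqrt s\rceil$ and use the following plan. At step $k$, from a point $z$ with $|z-x|<r$, jump to $z\pm\ell$ if $\Delta_\ell\beta_k(z)<0$. In all other cases stay.

Averaged over the noise, this is a lazy simple random walk absorbed at $x\pm r$. It is absorbed by time $s$ with probability at most $s\ell^2/(2r^2)\le1/2$. Since $X_{k-1}$ does not depend on $\beta_k$, step $k$ contributes at least $c\sqrt\ell$ to $\mathbb ER(X)$.

iv) Apply (5) successively at the radii $2^jr$. Radius $2^jr$ is reached with probability at most $2^{-j}$, so we may take

$$\Xi(x,r)=\Gamma(x,r)+\sum_{j\ge0}2^{-j}\sum_\pm\Gamma(x\pm2^jr,\,3\cdot2^jr).$$

Sum the means and the standard deviations given by (iii). ∎

## C Proof of Theorem 1

We first bound how far the canonical plan moves, from above (Lemma C.1) and from below (Lemma C.2). The first bound controls the bias. The second controls the variance through Lemma A.1(iii).

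Put $r_s=\sqrt s\,m^{-1/3}$, so that $\sigma s^{3/4}\asymp r_s^{3/2}$ and $h=\max(n^{-1/3},r_T)$. Write $\bar F_j=\mathbb EF_j$ and $\bar\theta_j=\mathbb E\theta_j$. For a plan from $x$ in $[0,1]$, let $V(X)=\mathbf E(X_\tau-x)^2$ and

$$S(X)=n^{-1/2}\,\mathbf E[W(X_\tau)-W(x)]+\sigma\sum_{k\le t}\rho^{k-1}\,\mathbf E[\beta_k(X_k)-\beta_k(x)].$$

By Lemma A.1(i),

$$F_t=F^\star+Z_t+g,\qquad g(x)=\max_X\big[S(X)-F^\star(x)+\mathbf EF^\star(X_\tau)\big]\ge0.$$

Since $g(0)=g(1)=0$, we always have

$$\mathcal E_t\ge\mathbb Eg(1/2),\qquad \mathcal E_t\ge\mathbb E|Z_t(1)|\ge cn^{-1/2}.\tag{7}$$

**Lemma C.1.** *For every bounded nonincreasing $\theta^\star$:*

*i) $\mathbb Eg(x)\le Ch^{3/2}(x(1-x))^{1/4}$.*

*ii) $\mathbb Eg(x)\ge c\,r_T^{3/2}\sqrt r-\Delta_rF^\star(x)$ for $0<r\le\min(x,1-x)$.*

*iii) Under Assumption 1, the canonical plan satisfies $0\le g(x)\le S(X)$ and $\mathbb ES(X)+\mathbb EV(X)\le Ch^2$.*

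*Proof.* Let $\Sigma(a)=\sup_X[S(X)-aV(X)]$. We claim that

$$\mathbb E\Sigma(a)\le Ca^{-1/3}h^2.\tag{8}$$

Spend half the penalty on $W$. By Brownian scaling, this part contributes at most $Ca^{-1/3}n^{-2/3}$.

If $t\ge1$, cut $\{1,\dots,t\}$ into consecutive groups $j=0,1,\dots$ of length $T$, the last possibly shorter. Put $q=\rho^T$. If there is more than one group, then $T\ge\lambda/2$ and so $q\le2^{-1/2}$. At the last index $k$ of group $j$,

$$V(X)\ge\mathbf P(\tau\ge k)\,\mathbf E(X_k-x)^2\ge e^{-1}q^j\,\mathbf E(X_k-x)^2.$$

Spend a fraction $2^{-j/2}/8$ of the penalty on group $j$. These fractions sum to less than $1/2$. The noise in the group has amplitude $\sigma q^j$, so by Lemma B.1 it contributes at most

$$CT(\sigma q^j)^{4/3}\big(a\,2^{-j/2}q^j\big)^{-1/3}\le Ca^{-1/3}r_T^2\,2^{-j/3}.$$

Summing over $j$ proves (8).

i) Plans in $[0,1]$ have $V\le x(1-x)$, so $g(x)\le\Sigma(a)+ax(1-x)$. Optimize over $a$.

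ii) By Jensen's inequality, we may replace all noise except $\beta_1,\dots,\beta_T$ by zero. Restrict to plans in $[x-r,x+r]$ and apply Lemma B.1(iii).

iii) Strong concavity of $F^\star$ gives

$$0\le g(x)\le S-\tfrac\alpha2V\le\Sigma(\alpha/4)-\tfrac\alpha4V.$$

Hence $V\le\frac4\alpha\Sigma(\alpha/4)$ and $S\le2\Sigma(\alpha/4)$. ∎

**Lemma C.2.** *There is a universal $\epsilon_0\in(0,1)$ such that, for $1\le s\le T$ and $0<r\le\min(x,1-x)$,*

$$\mathbb P\big(D_s(x)\le\epsilon_0r\big)\le\frac C{\sqrt s}+C\,\frac{\Delta_r(F^\star+\bar F_{t-s})(x)}{r_s^{3/2}\sqrt r}.$$

*Proof.* In the $s$-step formula of Lemma A.1(i), subtract the value of the constant plan. What remains is $\sigma R(X)$, plus a term in $W$, minus a cost coming from the concave functions $F^\star$ and $F_{t-s}$. The cost is nonnegative. For plans in $[x-r,x+r]$ it is at most $\Delta_r(F^\star+F_{t-s})(x)$.

To bound the term in $W$, let

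$$M=\sup_y\frac{|W(y)-W(x)|}{\sqrt r+|y-x|/\sqrt r}.$$

By scaling, $\mathbb EM^2\le C$. Moreover $n^{-1/2}\sum_{k\le s}p_k\le\sigma s/\sqrt\lambda\le\sigma\sqrt s$. So for any plan with $\mathbf E|X_s-x|\le r$, the term in $W$ is at most $2\sigma M\sqrt{sr}$ in absolute value.

Suppose that $D_s(x)\le\epsilon_0r$. The canonical plan does at least as well as every plan in $[x-r,x+r]$. Hence

$$\Gamma(x,r)-\Xi(x,\epsilon_0r)-4M\sqrt{sr}\ \le\ \sigma^{-1}\Delta_r(F^\star+F_{t-s})(x).$$

By Lemma B.1, we can fix $\epsilon_0$ so that $\Gamma(x,r)-\Xi(x,\epsilon_0r)$ has mean at least $3cs^{3/4}\sqrt r$. Its variance is at most $Csr$. By Chebyshev's inequality, the left side exceeds $cs^{3/4}\sqrt r$ outside an event of probability $Cs^{-1/2}$. Apply Markov's inequality to the right side. ∎

**Upper bound in Theorem 1.**

*Step 1: short intervals.* Let $|I|\le2h$. Lemmas A.2 and C.1(iii) give

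$$\mathbb E\int_I|\theta_t-\theta^\star|\le C\big(h^2+\sqrt{h/n}\big)\le Ch^2.\tag{9}$$

If $h=n^{-1/3}$, summing over cells gives $\mathcal E_t\le Ch=C(nh)^{-1/2}$. If $h\ge1/8$, Lemma A.2 on $[0,1]$ and Lemma C.1(i) give $\mathcal E_t\le Ch^{3/2}$. We may therefore assume $h=r_T<1/8$. By (9), it suffices to bound the error on $J=[2h,1-2h]$.

*Step 2: bias.* Let $b\in(0,1)$. If $X$ is a plan from $x$ in $[0,1]$, then $bX$ is a plan from $bx$ in $[0,1]$. The processes $b^{-1/2}W(b\,\cdot)$ and $b^{-1/2}\beta_k(b\,\cdot)$ are again independent Brownian motions. Take for $X$ the canonical plan of these rescaled motions. Then

$$\bar F_t(bx)\ge\mathbb E\big[\mathbf EF^\star(bX_\tau)+\sqrt b\,S(X)\big],$$

where $S$ is computed with the rescaled motions. The joint law of $X$ and $S(X)$ does not depend on $b$, and equality holds at $b=1$. Differentiating from the left at $b=1$ gives, for almost every $x$,

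$$x\,\bar\theta_t(x)\le\mathbb E\,\mathbf E[X_\tau\theta^\star(X_\tau)]+\tfrac12\mathbb ES(X)\le x\,\theta^\star(x)+Ch^2.$$

The last step uses $\mathbf EX_\tau=x$, the bound $|(y\theta^\star(y))''|\le3L$, and Lemma C.1(iii).

Contracting toward $1$ instead gives $(1-x)(\bar\theta_t-\theta^\star)(x)\ge-Ch^2$. So on $[0,1/2]$ the bias is at least $-Ch^2$, and its integral there is $\mathbb Eg(1/2)\le Ch^2$. Its $L^1$ norm on that half is therefore at most $Ch^2$. The other half is symmetric, and $\|\bar\theta_t-\theta^\star\|_{L^1}\le Ch^2$.

*Step 3: variance.* For $j\le t$ we have $0\le\bar F_j-F^\star\le Ch^2$, and the difference vanishes at $0$ and $1$. By concavity,

$$\theta^\star(1)-Ch\le\bar\theta_j\le\theta^\star(0)+Ch\quad\text{on }(h,1-h).\tag{10}$$

For concave $F$, we have $\Delta_rF(x)=\frac12\int(r-|y-x|)_+\,(-F'')(dy)$. Thus (10) gives $\int_J\Delta_r(F^\star+\bar F_j)\le Cr^2$ for $r\le h$. Lemma C.2 then yields, for $1\le s\le T$ and all $u>0$,

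$$\int_J\mathbb P(D_s(x)\le u)\,dx\le Cs^{-1/2}+C\min\big(1,(u/r_s)^{3/2}\big).$$

(The bound is trivial for $u>\epsilon_0r_s$.) Put $\delta=m^{-1/3}\le h$ and integrate against $du/u^2$ on $(\delta,\infty)$:

$$\int_J\mathbb E\frac1{\max(\delta,D_s(x))}\,dx\le\frac C{r_s}.$$

Let $\tilde\theta(x)=(F_t(x+\delta)-F_t(x))/\delta$. We use Lemma A.1(ii) and (iii), the monotonicity of $D_k$, and $p_k\le1/T$ for $k\le T$. They give

$$\int_J\operatorname{Var}\tilde\theta(x)\,dx\le\frac Cn\sum_k\frac{p_k}{r_{\min(k,T)}}\le\frac C{nh}.$$

Finally, $0\le\theta_t(x)-\tilde\theta(x)\le\theta_t(x)-\theta_t(x+\delta)$. By (10), $\mathbb E\int_J|\theta_t-\tilde\theta|\le C\delta$. Since $nh\delta^2\le\lambda^{-1/2}\le1$, we conclude that $\mathbb E\int_J|\theta_t-\bar\theta_t|\le C(nh)^{-1/2}$. Together with Steps 1 and 2, this proves the upper bound.

**Lower bound in Theorem 1.** By (3) and Lemma C.1(iii),

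$$\operatorname{Var}g(x)\le\frac2n\,\mathbb E\sqrt{V(X)}\le\frac{Ch}n.$$

The increments of $Z_t$ are Gaussian. So for a large constant $K$ and any interval $I$ of length $Kh$,

$$\mathbb E\Big|\int_I(\theta_t-\bar\theta_t)\Big|\ge\sqrt{\frac{2Kh}{\pi n}}-2\sqrt{\frac{Ch}n}\ge\sqrt{\frac hn}.$$

If $Kh\le1$, summing over disjoint intervals gives $2\mathcal E_t\ge\mathbb E\|\theta_t-\bar\theta_t\|_{L^1}\ge c(nh)^{-1/2}$. If $Kh>1$, the bound $\mathcal E_t\ge c(nh)^{-1/2}$ follows from (7).

If $h=n^{-1/3}$, this term dominates $h^2$ and we are done. Otherwise $h=r_T$. Apply Lemma C.1(ii) at $x=1/2$ with $r=\min(c'h,1/2)$ for a small constant $c'$. Since $\Delta_rF^\star\le Lr^2/2$, (7) gives $\mathcal E_t\ge c\min(h^2,h^{3/2})$. ∎

## D Proofs of Theorem 2 and Proposition 2

**Theorem 2.** For every $t$ we have $h^2\le m^{1/3}/n$. Lemma A.2 on $K$ equal cells and Lemma C.1(i) give

$$\mathcal E_t\le C/K+CK\big(h^{3/2}+n^{-1/2}\big).$$

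If $m/n^3\to0$, let $n\to\infty$ and then $K\to\infty$.

Conversely, suppose that $m/n^3$ stays bounded below along a subsequence. For $t\ge\lambda$, so does $r_T^2\ge m^{1/3}/(2n)$. Since $\Delta_rF^\star\le Cr$, Lemma C.1(ii) with a small fixed $r$ bounds $\mathbb Eg(1/2)$ away from zero. Conclude by (7). ∎

**Proposition 2.** Let $\mathcal I$ be linear interpolation on the grid. The iterates $F_t^{(d)}$ follow (1) with $\mathcal IY$ and $\mathcal IB_t$ in place of $Y$ and $B_t$. The map $\mathcal C$ is $1$-Lipschitz in the supremum norm, so

$$\mathbb E\|F^{(d)}_t-F_t\|_\infty\le\mathbb E\|Y-\mathcal IY\|_\infty+\frac\sigma{1-\rho}\,\mathbb E\|B_1-\mathcal IB_1\|_\infty\le\frac Cd+C\,\frac{\sqrt m}n\sqrt{\frac{\log d}d}\le\frac Cn.$$

On each cell $I$,

$$\operatorname{osc}_I(F^{(d)}_t-F^\star)\le\int_I|\theta_t-\theta^\star|+2\|F^{(d)}_t-F_t\|_\infty.$$

Lemma A.2 on $\lceil\sqrt n\rceil$ cells gives $\mathcal E_t^{(d)}\le5\mathcal E_t+Cn^{-1/2}$. The same argument applies with the two risks exchanged. Both risks are at least $cn^{-1/2}$, by (7) and $F_t^{(d)}(1)=F_t(1)$. ∎

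## E Proof of Theorem 3

Put $\gamma=2^{1/3}\phi_\star$, and let $L$ be a Lipschitz constant of $\theta^\star$.

*Step 1: subsequential limits.* We have $h^2\to\kappa$. By concavity and Lemma C.1(i), every subsequence has a further subsequence along which $\bar F_t$ converges pointwise to a continuous concave $U$, with $U=F^\star$ at both ends. Lemma C.1(ii) gives $U>F^\star$ on $(0,1)$.

Fix $\epsilon\in(0,1)$ and let $s=\lfloor\epsilon\lambda\rfloor\to\infty$. Given the noise, each round is a $\rho$-contraction in the supremum norm. Running the same $t-s$ rounds from $F_s$ and from $F_0$ gives

$$\|\bar F_t-\bar F_{t-s}\|_\infty\le\rho^{t-s}\,\mathbb E\|F_s-F_0\|_\infty\le\rho^{t-s}(\mathcal E_s+\mathcal E_0)\to0,$$

since the risks are bounded by the estimate in Appendix D. Also $\operatorname{Var}F_j(x)\le2/n$ for every $j$. Lemma A.2 therefore shows that $\mathbb E\|\theta_j-U'\|_{L^1}\to0$ for $j=t$ and $j=t-s$. It remains to identify $U$.

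*Step 2: a local control problem.* Fix $x\in(0,1)$ and define

$$\operatorname{cost}(X)=\sum_{k\le s}p_k\big(F^\star(x)-\mathbf EF^\star(X_k)\big)+e^{-\epsilon}\big(U(x)-\mathbf EU(X_s)\big).$$

The sum lies between $0$ and $\epsilon L\,v(X)$.

Consider the $s$-step formula of Lemma A.1(i). Uniformly in probability, $Y\to F^\star$ and $\rho^sF_{t-s}\to e^{-\epsilon}U$. Moreover $\sigma\sum_{k\le s}\rho^{k-1}\beta_k(x)\to0$ in probability. Hence

$$\Omega:=\sup_{X\text{ in }[0,1]}\big[\sigma R(X)-\operatorname{cost}(X)\big]\ \longrightarrow\ (1-e^{-\epsilon})(U-F^\star)(x)\tag{11}$$

in probability. Since $\sigma^{4/3}s\to\epsilon\kappa$, Lemma B.1 gives, for fixed $y$ and $b>0$,

$$e^{-4\epsilon/3}-o_{\mathbb P}(1)\le\frac{\sigma\Psi(y,b/\sigma)}{\epsilon\kappa\phi_\star b^{-1/3}}\le1+o_{\mathbb P}(1),\qquad\sigma\Gamma(y,1)\le C\epsilon^{3/4}+o_{\mathbb P}(1).\tag{12}$$

*Step 3: testing from above.* Suppose that a parabola with second derivative $-2a<0$ equals $U$ at $x$ and lies above it on $[x-r,x+r]\subset[0,1]$. Stop a plan $X$ in $[0,1]$ at distance $r$. By concavity, $\operatorname{cost}(X)\ge e^{-\epsilon}a\,v(X')$. By (5),

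$$\sigma R(X)\le\sigma R(X')+r^{-2}v(X')\max_\pm\sigma\Gamma(x\pm r,1).$$

For small $\epsilon$, with probability tending to one, we thus have $\Omega\le\sigma\Psi(x,b/\sigma)$ with $b=e^{-\epsilon}a-2C\epsilon^{3/4}r^{-2}>0$. Apply (11) and (12), divide by $\epsilon$, and let $\epsilon\to0$:

$$(U-F^\star)(x)\le\kappa\phi_\star a^{-1/3}.$$

*Step 4: testing from below.* Suppose instead that the parabola lies below $U$ on $[x-r,x+r]$. Plans in this interval cost at most $(a+\epsilon L)\,v$. Fix $\eta>0$ and put $b=a+\epsilon L+\eta$. For any plan on $\mathbb R$, (5) gives

$$\sigma R(X)-b\,v(X)\le\sigma R(X')-b\,v(X')+r^{-2}v(X')\max_\pm\sigma\Psi(x\pm r,b/\sigma).$$

For small $\epsilon$, (12) shows that the maximum is below $\eta r^2$ with probability tending to one. On that event $\sigma\Psi(x,b/\sigma)\le\Omega$. Apply (11) and (12), divide by $\epsilon$, and let $\epsilon\to0$ and then $\eta\to0$:

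$$(U-F^\star)(x)\ge\kappa\phi_\star a^{-1/3}.$$

*Step 5: conclusion.* Choose $P\in C^2(0,1)$ with $P''=(\gamma\kappa/(U-F^\star))^3$. By Step 3, no strictly concave parabola touches $U+P$ locally from above, so $U+P$ is convex. By Step 4, no strictly convex parabola touches it locally from below, so it is concave. Thus $U+P$ is affine, and $U$ is a $C^2$ solution of (2).

For uniqueness, suppose that the difference $U_1-U_2$ of two solutions has a positive maximum. It is attained at an interior point, where $-U_1''\ge-U_2''$. Equation (2) then gives $U_1\le U_2$ at that point, a contradiction. So the solution is unique and the whole sequence converges.

Finally, the integrand in Theorem 3 is convex in $(\theta,\theta')$ on $\{\theta'\le0\}$. After integration by parts, its first variation at $U'$ in a compactly supported direction $\psi$ is

$$\int\big[\gamma\kappa(-U'')^{-1/3}-(U-F^\star)\big]\psi'=0.$$

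This proves the minimizing property. ∎
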